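# On the computational hardness of instance optimality and ℓ^p minimisation under the restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We ask whether the restricted isometry property alone makes sparse approximation tractable. Assuming the randomised Exponential Time Hypothesis, we show that it does not. There is an absolute constant $\delta<1$ such that no polynomial-time decoder is instance optimal, with any constant and in any $\ell^q$ (quasi)norm, $0<q\le2$, on all matrices with $\delta_{2m}\le\delta$.

More generally, hardness holds for $\delta_{tm}\le1-t^{-c}$, where $c$ is an absolute constant, whereas $\ell^1$ minimisation is known to succeed for $\delta_{tm}\le 1-1/t$. Under the same hypothesis, $\ell^p$ minimisation with small $p$ is intractable even on restricted isometries for which its success is guaranteed. The results concern compressible or noisy data, and our $\delta$ is very close to one.

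## 1. Introduction

The basic guarantee of compressed sensing is that a compressible vector $\mathbf y$ can be estimated from $\mathbf x=\mathbf{\Phi y}$, with an error comparable to its best $m$-term approximation error, when $\mathbf\Phi$ has a small restricted isometry constant (RIC). Davies and Gribonval showed that $\ell^1$ minimisation can fail with $\delta_{2m}$ arbitrarily close to $1/\sqrt2$ [10]. In [11] they studied how such failures depend on the exponent $p$ and on the instance optimality constant. Cai and Zhang [8] later proved that $\ell^1$ minimisation is stable under the sharp condition $\delta_{tm}<\sqrt{1-1/t}$, $t\ge4/3$. On the other hand, for any fixed $\delta_{2m}<1$, $\ell^p$ minimisation succeeds once $p$ is small enough [12, 22]. That problem is non-convex, which leaves open whether its guarantee can be obtained efficiently. We show that, under a standard worst-case hypothesis, it cannot.

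To our knowledge this is the first worst-case hardness result for stable recovery with an RIC bounded away from one. The NP-hardness of $\ell^0$ and $\ell^p$ minimisation [20, 13] involves no such promise. The lower bounds for sparse regression in [23, 15, 17] use designs whose conditioning deteriorates with the dimension, or average-case assumptions like that of [2]. Lin, Mirrokni and Woodruff [19] prove a condition number barrier under the Small-Set Expansion Hypothesis, for the different task of matching the best sparse least-squares residual. It is also hard to detect a concentrated vector in a subspace [3, 6]. Our additional difficulty is that the hidden vector must be robustly *unique*: no null vector at all may be close to sparse.

## 2. Notation

We follow [11]. The matrix $\mathbf\Phi$ is $M\times N$ with null space $\mathcal N(\mathbf\Phi)$, and $\sigma_m(\mathbf y)_q$ is the $\ell^q$ distance from $\mathbf y$ to the $m$-sparse vectors. The RIC $\delta_k$ is the least $\delta$ with $\big|\|\mathbf{\Phi v}\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\|\mathbf v\|_2^2$ for all $k$-sparse $\mathbf v$. Logarithms are in base 2, and random choices from finite sets are uniform.

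We write $\mathbf\Phi\in\mathrm{RobustNSP}(m,\rho,p)$ if $\|\mathbf z_\Omega\|_p^p<\rho\|\mathbf z_{\Omega^c}\|_p^p$ for all nonzero $\mathbf z\in\mathcal N(\mathbf\Phi)$ and $|\Omega|=m$. For $\rho<1$, every solution $\mathbf y_p^\star$ of

$$\min\|\tilde{\mathbf y}\|_p\quad\text{s.t.}\quad\mathbf\Phi\tilde{\mathbf y}=\mathbf{\Phi y}\tag{1}$$

then satisfies [11]

$$\|\mathbf y-\mathbf y_p^\star\|_p^p\le2\,\frac{1+\rho}{1-\rho}\,\sigma_m(\mathbf y)_p^p.\tag{2}$$

A *decoder* is a randomised algorithm that maps a rational input $(\mathbf\Phi,m,\mathbf x)$ to a vector $\hat{\mathbf y}$. It is *efficient* if it takes time $L^{O((\log L)^{0.1})}$ on inputs of length $L$, which includes polynomial time. On a class of pairs $(\mathbf\Phi,m)$, it is:

- *instance optimal in $\ell^q$ with constant $C$* if $\|\hat{\mathbf y}-\mathbf y\|_q\le C\sigma_m(\mathbf y)_q$ whenever $\mathbf x=\mathbf{\Phi y}$;
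- *robust to noise with constant $C$* if, given also $\epsilon$, it achieves $\|\hat{\mathbf y}-\mathbf y\|_2\le C\epsilon$ whenever $\mathbf y$ is $m$-sparse and $\|\mathbf x-\mathbf{\Phi y}\|_2\le\epsilon$.

In both cases we only require success with probability $2/3$ for each $\mathbf y$.

The *randomised Exponential Time Hypothesis* (rETH) states that, for some $\epsilon>0$, no bounded-error randomised algorithm decides 3-SAT on $n$ variables in time $O(2^{\epsilon n})$.

## 3. Limits of efficient sparse recovery

**Theorem 1 (Hardness under the RIP).** *Assume rETH. There is an absolute constant $c$ such that, for every integer $t\ge2$ and every $0<q\le2$, no efficient decoder is instance optimal in $\ell^q$ with constant $2^{(\log N)^{0.1}}$ on the class of matrices with*

$$\delta_{tm}\le1-t^{-c}.$$

*The same holds for robustness to noise, and for any fixed constant in place of $2^{(\log N)^{0.1}}$.*

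By [8], $\ell^1$ minimisation is instance optimal in $\ell^1$ and robust to noise when $\delta_{tm}\le1-1/t$. The margin $1-\delta_{tm}$ needed for efficient stable recovery is therefore $t^{-\Theta(1)}$, under rETH.

**Corollary 1 (Hardness of $\ell^p$ minimisation).** *Assume rETH. There is $p_0>0$ with the following property. For all $0<p\le p_0$ and $0<\rho<1$, there is $\delta<1$ such that no efficient decoder solves (1) for all $\mathbf\Phi\in\mathrm{RobustNSP}(m,\rho,p)$ with $\delta_{2m}\le\delta$.*

Both results follow from an unconditional construction.

**Theorem 2 (The reduction).** *There is an absolute constant $c$ such that the following holds for each integer $t\ge2$, some $\beta=\beta(t)>0$, and all large $n$. From a 3-CNF formula with $n$ clauses one can compute, deterministically in time $2^{O(n^{0.9})}$, a rational triple $(\mathbf\Phi,m,\mathbf x)$ with $\log N\le n^{0.9}$. If the formula has exactly one satisfying assignment, then:*

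*(a) $M<N$, the spectral norm of $\mathbf\Phi$ is at most one, $\delta_{tm}\le1-t^{-c}$, and $\|\mathbf z\|_2\le t^{c/2}\sigma_{tm}(\mathbf z)_2$ for all $\mathbf z\in\mathcal N(\mathbf\Phi)$;*

*(b) $\mathbf x=\mathbf{\Phi y}$ for a rational $\mathbf y$ with $\sigma_m(\mathbf y)_2\le\nu\sqrt N$, where $\nu=2^{-n^{0.1}}$;*

*(c) the assignment can be computed in polynomial time from any $\hat{\mathbf y}$ with $|\hat y_i-y_i|\le1/8$ for all but $\beta N$ indices.*

*Proof of Theorem 1.* Under rETH, no randomised algorithm running in time $2^{o(n)}$ finds the satisfying assignment of uniquely satisfiable 3-CNF formulas with $n$ clauses. This follows from two known results. If Unique 3-SAT can be solved in time $2^{\epsilon v}$ on $v$ variables for every $\epsilon>0$, then so can 3-SAT [9]. Also, a 3-CNF formula can be written, in time $2^{\epsilon v}\mathrm{poly}(v)$, as a disjunction of $2^{\epsilon v}$ such formulas on the same variables with $O_\epsilon(v)$ clauses each [16].

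Run an instance optimal decoder on the triple of Theorem 2. Its constant satisfies $C\le2^{n^{0.09}}$ for large $n$. Hölder's inequality gives $\sigma_m(\mathbf y)_q\le\nu N^{1/q}$. Thus at most $(8C\nu)^qN=o(N)$ entries have error above $1/8$, and (c) yields the assignment in time $2^{O(n^{0.99})}$, a contradiction.

For robustness to noise, view $\mathbf x$ as a measurement of the best $m$-term approximation of $\mathbf y$. Supply a rational noise bound between $\nu\sqrt N$ and $2\nu\sqrt N$. Then $\|\hat{\mathbf y}-\mathbf y\|_2\le(2C+1)\nu\sqrt N$, and the same argument applies. □

*Proof of Corollary 1.* Let $p\le p_0:=1/(c+1)$. Use (a), Hölder's inequality and the standard bound $\sigma_s(\mathbf v)_2\le s^{1/2-1/p}\|\mathbf v\|_p$. For $\mathbf z\in\mathcal N(\mathbf\Phi)$ and $|\Omega|=m$ they give

$$\|\mathbf z_\Omega\|_p^p\le m^{1-p/2}t^{cp/2}\sigma_{(t-1)m}(\mathbf z_{\Omega^c})_2^p\le\frac{\sqrt t}{t-1}\|\mathbf z_{\Omega^c}\|_p^p.$$

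For large $t$ the matrices of Theorem 2 therefore lie in $\mathrm{RobustNSP}(m,\rho,p)$. By (2), a solver for (1) would be instance optimal on them, which the previous proof excludes. □

## 4. Null spaces that hide an assignment

We first store the assignment in a binary matrix with far fewer than $n$ rows and columns. Let $\mathbb F=\mathbb F_2$.

**Lemma 1 (Matrix form of satisfiability).** *From a 3-CNF formula with $n$ clauses, in which every variable occurs, one can compute in polynomial time integers $d\le d'=O(n^{0.795})$, with $d+d'$ even, and bilinear forms $B_j$ on $\mathbb F^{d+d'}$, with the following property. The matrices $Y\in\mathbb F^{d'\times d}$ satisfying*

$$B_j\big((a,Ya),(a',Ya')\big)=0\quad\text{for all }j\text{ and }a,a'\in\mathbb F^d\tag{3}$$

*correspond bijectively to the satisfying assignments, which can be read off in polynomial time.*

The proof is in Appendix A. From now on $Y$ is the unique solution of (3). It is used in the analysis only.

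Let $\mathcal X=\mathbb F^d\times\mathbb F^{d'}$ and $\chi_Y(a,b)=(-1)^{b\cdot Ya}$. Let $\mathcal H$ be the Hilbert space of sequences $F=(F_k)_{k\ge0}$ of functions $F_k:\mathcal X^k\to\mathbb R$, with

$$\|F\|^2=\sum_{k\ge0}4^{-k}\,\mathbb E F_k^2<\infty.$$

Let $\mathcal L$ be the subspace defined by two conditions.

**(P1)** $F_k((a_1,b_1),\dots,(a_k,b_k))$ depends only on the matrix $\sum_ib_ia_i^T$.

**(P2)** If $B_j((a,w),(a',w'))\ne0$ for some $j$, then for all $k\ge2$ and all $\omega_3,\dots,\omega_k$,

$$\mathbb E_{b,b'}(-1)^{b\cdot w+b'\cdot w'}F_k((a,b),(a',b'),\omega_3,\dots,\omega_k)=0.$$

The sequence $\chi=(\chi_Y^{\otimes k})_k$ lies in $\mathcal L$. So does the closed subspace $\mathcal R$ of all $g\chi:=(g_k\chi_Y^{\otimes k})_k\in\mathcal H$, with $g$ a real sequence. Let $D(F)$ be the distance from $F$ to $\mathcal R$, a seminorm.

For $\omega\in\mathcal X$ define the shift $(S_\omega F)_k=F_{k+1}(\cdot,\omega)$. Shifts preserve $\mathcal L$, commute on it, and satisfy $\mathbb E_\omega\|S_\omega F\|^2\le4\|F\|^2$.

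A *question of width $u$* is a tuple $\gamma=(a,b_1,\dots,b_u)\in\mathbb F^d\times(\mathbb F^{d'})^u$. Its *answers* are the $s\in\mathbb F^u$, and the *correct* answer is $(b_i\cdot Ya)_i$. Put

$$T_{\gamma,s}=2^{-u}\Big(I+\sum_{0\ne\lambda\in\mathbb F^u}(-1)^{\lambda\cdot s}S_{(a,\sum_i\lambda_ib_i)}\Big).$$

We call the $T_{\gamma,s}F$ the *children* of $F$. Orthogonality of characters gives

$$\sum_sT_{\gamma,s}F=F,\qquad\mathbb E_\gamma\sum_s\|T_{\gamma,s}F\|^2\le4\|F\|^2.\tag{4}$$

For every incorrect answer $s$,

$$T_{\gamma,s}(g\chi)=2^{-u}\big((g_k-g_{k+1})\chi_Y^{\otimes k}\big)_k.\tag{5}$$

In particular $\chi$ has just one nonzero child, namely $\chi$ itself at the correct answer. This will give a sparse vector. The main step is to show that sequences away from $\mathcal R$ must branch.

**Lemma 2 (Rigidity).** *There are absolute constants $\alpha_1,C_1>0$ with the following property. Let $F\in\mathcal L$. Suppose that, with probability at least $1-\alpha_1$ over questions of width 2, at most one child $G$ of $F$ has $D(G)>\eta$. Then $D(F)\le C_1\eta$.*

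The proof is in Appendix B. We also need the inequality

$$\sum_k4^{-k}(g_k-g_0)^2\le\sum_k4^{-k}(g_{k+1}-g_k)^2.\tag{6}$$

It follows from Young's convolution inequality, since $2^{-k}(g_k-g_0)=\sum_{i<k}2^{-(k-i)}\,2^{-i}(g_{i+1}-g_i)$.

Let $Q=2^u$ and $r$ be the smallest values with $\frac34(Q-1)\ge12t+1$ and $(1+\alpha_1)^r\ge12t+1$. Then $Q=O(t)$ and $r=O(\log t)$. A *questionnaire* consists of one question of width $u$ followed by $r$ questions of width 2. Taking children successively produces $A=Q4^r$ *leaves*, one for each string of answers.

**Lemma 3 (Many large leaves).** *There is $\tau\ge t^{-O(1)}$ such that every $F\in\mathcal L$ with $F_0=0$ and $\|F\|=1$ has, on average over questionnaires, at least $12t+1$ leaves of norm at least $\tau$.*

*Proof.* Put $\Lambda=\max(4,2C_1)$, $\tau_j=\Lambda^{-j}/(16Q^2)$ and $\tau=\tau_r$. Write $F=g\chi+R$ with $R\perp\mathcal R$. Then $g_0=0$ and $\|R\|=D(F)$.

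Suppose first that $D(F)\le1/(16Q)$. By (5) and (6), each incorrect child of $g\chi$ for the first question has norm at least $15/(16Q)$. By (4) and Markov's inequality, with probability at least $3/4$ all children of $R$ have norm at most $1/(4Q)$. In that event $F$ has $Q-1$ children of norm at least $1/(2Q)$. By (4), each of them leads to a leaf of norm at least $4^{-r}/(2Q)\ge\tau$.

Now suppose that $D(F)>1/(16Q)$. For every first question, some child has $D\ge\tau_0$. A node with $D\ge\tau_j$ always has a child with $D\ge\tau_{j+1}$ at the next question. Since $C_1\tau_{j+1}<\tau_j$, Lemma 2 shows that it has two such children with probability at least $\alpha_1$. The expected number of leaves with $D\ge\tau$ is therefore at least $(1+\alpha_1)^r$. Their norms are at least $\tau$. □

*Proof of Theorem 2.* Let $K=r+1+\lceil n^{0.1}\rceil$. Let $\mathcal H_K$ and $\mathcal L_K$ consist of the sequences in $\mathcal H$ and $\mathcal L$ that vanish above level $K$. Both spaces are preserved by shifts.

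Rescaling level $k$ by the rational number $2^{-k}|\mathcal X|^{-k/2}$ identifies $\mathcal H_K$ with a Euclidean space. Take a 4-wise independent family of $J$ sign vectors in that space, with $J$ polynomial in its dimension [1]. Let $UG\in\mathbb R^J$ list their inner products with $G$. The entries of $UG$ have mean square $\|G\|^2$ and mean fourth power at most $3\|G\|^4$. The Cauchy–Schwarz and Paley–Zygmund inequalities give:

**(U1)** any $J/12$ or fewer entries carry at most half of $\|UG\|_2^2$;

**(U2)** at least $3J/16$ entries have modulus at least $\|G\|/2$.

For $F\in\mathcal L_K$, let $E(F)$ be the concatenation of the blocks $UG$ over all questionnaires and all leaves $G$ of $F$. If there are $P$ questionnaires, set $m=PJ$ and $N=Am$. Define

$$\mathcal N=\{E(F):F\in\mathcal L_K,\ F_0=0\}.$$

As rows of $\mathbf\Phi$ take a rational orthogonal basis of $\mathcal N^\perp$, scaled to have norms in $[1/2,1]$. Finally, let $\mathbf x=\mathbf\Phi E(F^\circ)$, where $F^\circ=(1,0,0,\dots)\in\mathcal L_K$. All of this is rational linear algebra in dimension $2^{O_t(Kd')}\le2^{n^{0.9}}$, and none of it uses $Y$.

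*(a)* Let $\mathbf z=E(F)\in\mathcal N$ with $\|F\|=1$. By (4), $\|\mathbf z\|_2^2\le4^{r+1}m$. A set $\Omega$ of at most $tm$ indices contains more than $J/12$ entries of at most $12tP$ blocks. By Lemma 3, at least $P$ other blocks come from leaves of norm at least $\tau$. By (U1), $\|\mathbf z_{\Omega^c}\|_2^2\ge m\tau^2/2$. Hence, for a suitable absolute $c$,

$$\sigma_{tm}(\mathbf z)_2^2\ge\mu\|\mathbf z\|_2^2,\qquad\mu:=\frac{\tau^2}{2\cdot4^{r+1}}\ge4t^{-c}.$$

If $\mathbf v$ is $tm$-sparse, it follows that $\langle\mathbf v,\mathbf z\rangle^2\le(1-\mu)\|\mathbf v\|_2^2\|\mathbf z\|_2^2$ for all $\mathbf z\in\mathcal N$. The projection of $\mathbf v$ on $\mathcal N^\perp$ thus has squared norm at least $\mu\|\mathbf v\|_2^2$, so

$$t^{-c}\|\mathbf v\|_2^2\le\|\mathbf{\Phi v}\|_2^2\le\|\mathbf v\|_2^2.$$

Let $F^\star$ be $\chi$ truncated at level $K$. The map $E$ is injective by (4), so $E(F^\star-F^\circ)$ is a nonzero null vector and $M<N$.

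*(b)* Put $\mathbf y=E(F^\star)$, so that $\mathbf{\Phi y}=\mathbf x$. The leaves of $F^\star$ are bounded pointwise by 1, and they agree with the leaves of $\chi$ up to level $K-r-1$. For each questionnaire, the leaf with all answers correct therefore has norm at least 1. Every other leaf has norm at most $2^{r+1-K}\le\nu$. The correct blocks contain $m$ entries in total, which proves (b).

*(c)* Let $\beta=1/(3200A)$. Call an index *corrupt* if $|\hat y_i-y_i|>1/8$, or if it lies in an incorrect block and $|y_i|>1/8$. For large $n$ there are at most $(\beta+64\nu^2)N\le2\beta N$ corrupt indices. So 99% of the questionnaires have fewer than $J/16$ of them. For these, by (U2), the correct block is the one with the most entries $|\hat y_i|>1/4$.

The correct block reveals $\chi_Y(a,b_1)$ for the first question. A majority vote therefore gives $\chi_Y$ on 98% of $\mathcal X$. Now use

$$\chi_Y(a_0,b_0)=\chi_Y(a,b)\,\chi_Y(a+a_0,b)\,\chi_Y(a,b+b_0)\,\chi_Y(a+a_0,b+b_0).$$

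A second majority vote, over $(a,b)$, gives every value of $\chi_Y$, and hence $Y$. □

## 5. Discussion

The failing matrices of [10, 11] have a one-dimensional null space. They defeat a particular decoder, but a search along that line recovers the signal. The matrices above are also built from their null space and have orthogonal rows, but under rETH they defeat every efficient decoder. For small $p$, $\ell^p$ minimisation nevertheless satisfies (2) on them with $\rho$ as small as we wish.

Several ingredients are borrowed. The sequences $F$ are linearised moments, as in [18]. Condition (P1) is a symmetry of the kind used to test stabiliser states [14]. The random walk in Lemma 4 is the one underlying the short code graph [4]. Packing scalar products into a matrix product goes back to Strassen [21]. The role of the shift construction is to turn these tools into a lower bound on the tail of *every* null vector.

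Three limitations remain. The exponent $c$ is very large, so the proof does not locate the critical value of $\delta_{2m}$. Truncation at level $K$ leaves $\mathbf y$ with a small nonzero tail, so decoders that work only for exactly sparse, noiseless data are not ruled out. Finally, the reduction takes subexponential time and does not establish NP-hardness.

## A Proof of Lemma 1

For $v,w\in\mathbb F^4$ let

$$L_1v=\begin{pmatrix}v_1&v_2&0\\v_3&0&0\\0&v_4&0\end{pmatrix},\qquad L_2w=\begin{pmatrix}w_1&0&w_3\\0&w_2&w_4\\0&0&0\end{pmatrix}.$$

Let $L_3$ read the entries $(1,1),(1,2),(2,3),(3,3)$ of a $3\times3$ matrix. Then $L_3(L_1v\cdot L_2w)=v\circ w$, the entrywise product. By bilinearity the same identity holds for the tensor powers $L_i^{\otimes h}$.

Choose $h$ minimal with $4^h\ge4n$, and put $d=3^h$. Represent an array $v\in(\mathbb F^4)^{\otimes h}$, indexed by $2h$ bits, by the $d\times d$ matrix $L_1^{\otimes h}v$. This representation is injective.

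Any linear map on $3\times3$ matrices is a sum of at most 81 maps $X\mapsto ZXZ'$. It can therefore be applied to one tensor factor using $O(1)$ sums and products of $d\times d$ matrices. Consequently, on represented arrays, flipping one index bit takes $O(1)$ matrix operations and an entrywise product takes $O(h)$. A matrix $X$ represents an array exactly when $\Pi^{\otimes h}X=X$, where $\Pi$ projects onto the range of $L_1$. This check also takes $O(h)$ operations.

By the Beneš network [5], any permutation of an array is a composition of $O(h)$ maps $v\mapsto v+\zeta\circ(v+\mathrm{flip}\,v)$, with efficiently computable constant arrays $\zeta$. A permutation thus takes $O(h^2)$ operations.

Give each clause four cells, distinguished by the last two index bits. Three cells hold the values of its variables, with literals repeated if necessary. Impose three conditions on $v$.

1. All other cells are zero. This is checked by a product with a constant mask.
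2. The array is fixed by a permutation that cycles the occurrences of each variable.
3. Add a constant array that puts 1 at the false literals and at the fourth cell of each clause, and 0 elsewhere. Then the product over each group of four cells is zero. This takes two flips and two entrywise products.

The solutions $v$ correspond bijectively to the satisfying assignments.

We now have matrices $X_0=I,X_1,\dots,X_R$ with $R=O(h^2)$. The matrix $X_1$ is the input. Each later one is a constant, a sum, or a product $X_i^TX_j$ of earlier ones, and certain of them must vanish. Transposition is the case $j=0$. Since $X_0=I$, every one of these equations has the form $\sum_{i,j}X_i^TZ_{ij}X_j=0$ with constant $Z_{ij}$. Stacking $X_1,\dots,X_R$ into $Y$ gives (3), with $d'=Rd=O(h^23^h)=O(n^{0.795})$. Repeating a step if necessary makes $d+d'$ even. □

## B Proof of Lemma 2

Let $\mathbf 1\in\mathcal H$ be the constant sequence. Its norm is less than 2.

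**Lemma 4 (A robust Poincaré inequality).** *Let $G,H\in\mathcal H$, with $G$ satisfying (P1). Suppose $\|S_\omega G-H\|\le\eta$ for all $\omega$ in a set $\Gamma$ of probability at least $31/32$. Then $\sum_k4^{-k}\operatorname{Var}H_k\le16\eta^2$. If $H=G$, then $\|G-G_0\mathbf 1\|\le20\eta$.*

*Proof.* Put $e_k^2=\mathbb E[1_\Gamma(\omega)(G_{k+1}(X,\omega)-H_k(X))^2]$, so that $\sum_k4^{-k}e_k^2\le\eta^2$. Draw $X=(a_i,b_i)_{i\le k}$, $\omega=(a,b)$ and $v\in\mathbb F^k$ independently. Set

$$X'=(a_i+v_ia,\ b_i)_{i\le k},\qquad\omega'=\Big(a,\ b+\sum_iv_ib_i\Big).$$

For fixed $v$, the map $(X,\omega)\mapsto(X',\omega')$ is an involution, and it preserves $G_{k+1}$ by (P1). The event $\omega,\omega'\in\Gamma$ therefore contributes at most $4e_k^2$ to $\mathbb E(H_k(X)-H_k(X'))^2$.

Given $X$, both $\omega$ and $\omega'$ are uniform, and the same holds given $X'$. The complementary event thus has conditional probability at most $1/16$ in either case. It contributes at most $\frac14\operatorname{Var}H_k$.

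A character with frequencies $\xi_1,\dots,\xi_k$ in $a_1,\dots,a_k$ is an eigenfunction of the walk $X\to X'$. Its eigenvalue is $2^{-\operatorname{rank}(\xi_1,\dots,\xi_k)}$, which is at most $1/2$ unless all $\xi_i$ vanish. Hence the Fourier mass of $H_k$ on characters involving some $a_i$ is at most $4e_k^2+\frac14\operatorname{Var}H_k$. The same bound holds with the roles of $a$ and $b$ exchanged. Adding the two gives $\operatorname{Var}H_k\le16e_k^2$.

Now let $H=G$ and $g_k=\mathbb EG_k$. The triangle inequality in $L^2$, restricted to $\omega\in\Gamma$, gives

$$\sqrt{31/32}\,|g_{k+1}-g_k|\le5e_k+4e_{k+1}.$$

So the right side of (6) is at most $(16\eta)^2$, and $\|G-G_0\mathbf 1\|\le16\eta+4\eta$. □

**Lemma 5 (Sequences that do not branch).** *There are absolute constants $\alpha,C_0>0$ with the following property. Let $F\in\mathcal L$. Suppose that, with probability at least $1-\alpha$ over questions of width 2, at most one child of $F$ has norm above $\eta$. Then $\|F-F_0\chi\|\le C_0\eta$.*

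*Proof.* The implied constants below do not depend on $\alpha$, which is chosen sufficiently small. For $\lambda\ne0$ we have $S_{(a,\lambda_1b_1+\lambda_2b_2)}=\sum_s(-1)^{\lambda\cdot s}T_{\gamma,s}$. If all children except possibly the one at $s(\gamma)$ have norm at most $\eta$, then

$$\big\|S_{(a,\lambda_1b_1+\lambda_2b_2)}F-(-1)^{\lambda\cdot s(\gamma)}F\big\|\le4\eta.\tag{7}$$

Call $\omega$ *good* if $\|S_\omega F-\theta(\omega)F\|\le4\eta$ for some sign $\theta(\omega)$. By (7), all but a fraction $\alpha$ of the points are good. Lemma 4, applied to $|F|$, gives

$$\big\|\,|F|-|F_0|\mathbf 1\big\|\le80\eta.\tag{8}$$

If $|F_0|\le\eta/\alpha$, this implies $\|F-F_0\chi\|\le(80+4/\alpha)\eta$, as required.

Otherwise rescale so that $F_0=1$ and $\eta<\alpha$. The sign $\theta$ is then unique at good points. Set $\theta=1$ elsewhere. By (7),

$$\Pr\big[\theta(a,b_1)\theta(a,b_2)\ne\theta(a,b_1+b_2)\big]\le\alpha.\tag{9}$$

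Levels 0 and 1 of the definition of goodness show that $F_2-\theta\otimes\theta$ has $L^2$ norm at most $12\eta$ on pairs of good points. The remaining pairs have probability at most $2\alpha$, and (8) controls $F_2$ there. Hence $\|F_2-\theta\otimes\theta\|_{L^2}=O(\sqrt\alpha)$.

We now use the linearity test [7]: a map between finite abelian groups that violates additivity on a fraction $\epsilon$ of pairs differs from a homomorphism on a fraction $O(\epsilon)$ of points. Apply it to (9) for each $a$. This gives vectors $w(a)\in\mathbb F^{d'}$ such that $\theta$ agrees with $\theta'(a,b)=(-1)^{b\cdot w(a)}$ outside probability $O(\alpha)$.

By (P1), $F_2$ is invariant under the bijection

$$((a,b),(a',b'))\mapsto((a+a',b),(a',b+b')).\tag{10}$$

So $\theta'\otimes\theta'$ changes under (10) with probability $O(\alpha)$. It changes by the factor $(-1)^{b\cdot(w(a)+w(a')+w(a+a'))}$, so $w$ violates additivity with probability $O(\alpha)$. A second application of the test gives a matrix $Y'$ with

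$$\Pr[\theta\ne\chi_{Y'}]=O(\alpha),\qquad\|F_2-\chi_{Y'}^{\otimes2}\|_{L^2}=O(\sqrt\alpha).$$

Suppose $Y'\ne Y$. Then $Y'$ violates (3) for at least a quarter of the pairs $(a,a')$, since a nonzero bilinear form is nonzero that often. For each such pair, (P2) makes $F_2$ orthogonal to $\chi_{Y'}^{\otimes2}$ as a function of $(b,b')$. This forces $\|F_2-\chi_{Y'}^{\otimes2}\|_{L^2}\ge1/2$, which is impossible for small $\alpha$. So $Y'=Y$.

Finally, $G_k=F_k\chi_Y^{\otimes k}$ satisfies (P1), and $\|S_\omega G-G\|\le4\eta$ outside probability $O(\alpha)\le1/32$. Lemma 4 gives $\|F-F_0\chi\|=\|G-G_0\mathbf 1\|\le80\eta$. □

*Proof of Lemma 2.* Put $\epsilon=1/544$ and $\alpha_1=\alpha\epsilon/4$. Implied constants may now depend on these absolute constants. Consider

$$\nabla_{\omega,\omega'}=\chi_Y(\omega)S_\omega-\chi_Y(\omega')S_{\omega'}.$$

This operator preserves $\mathcal L$, commutes there with every $T_{\gamma,s}$, and vanishes on $\mathcal R$. In particular $\mathbb E_{\omega,\omega'}\|\nabla_{\omega,\omega'}G\|^2\le16D(G)^2$ for every $G$.

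For a question as in the hypothesis, three children of $\nabla_{\omega,\omega'}F$ therefore have total expected squared norm at most $48\eta^2$. By Markov's inequality, outside probability $2\alpha_1$ over $(\gamma,\omega,\omega')$, at most one child has norm above $\eta\sqrt{48/\alpha_1}$. So Lemma 5 applies to $\nabla_{\omega,\omega'}F$ for all but a fraction $\epsilon/2$ of the pairs $(\omega,\omega')$.

The derivation of (7) also holds for the seminorm $D$. Thus, for all but a fraction $\alpha_1$ of the points $\omega'$,

$$D(F)\le D(S_{\omega'}F)+4\eta.\tag{11}$$

Fix an $\omega'$ that satisfies (11) and for which Lemma 5 applies for all but a fraction $\epsilon$ of the $\omega$. Put $G_k=F_k\chi_Y^{\otimes k}$, $H=S_{\omega'}G$ and $\psi(\omega)=G_1(\omega)-G_1(\omega')$. For those $\omega$, Lemma 5 reads

$$\|S_\omega G-H-\psi(\omega)\mathbf 1\|=O(\eta).\tag{12}$$

We claim that $\psi$ is nearly constant. By level 1 of (12) and Markov's inequality, outside probability $2\epsilon$,

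$$G_2(\omega_1,\omega)=H_1(\omega_1)+\psi(\omega)+O(\eta).$$

Since $G_2$ is invariant under (10), outside probability $4\epsilon$ we have

$$H_1(a,b)-H_1(a+a',b)=\psi(a',b+b')-\psi(a',b')+O(\eta).$$

Replacing $b'$ by $b+b'$ leaves the left side unchanged and negates the difference on the right. Hence $\psi(a',b+b')=\psi(a',b')+O(\eta)$ outside probability $8\epsilon$. In other words, resampling the second argument of $\psi$ usually changes it by $O(\eta)$. The same holds for the first argument, by the symmetry of (P1) in $a$ and $b$. So there is a number $\psi_0$ with $\psi=\psi_0+O(\eta)$ outside probability $16\epsilon$.

By (12), $\|S_\omega G-(H+\psi_0\mathbf 1)\|=O(\eta)$ outside probability $17\epsilon=1/32$. Lemma 4 now gives

$$D(S_{\omega'}F)^2=\sum_k4^{-k}\operatorname{Var}H_k=O(\eta^2),$$

and (11) completes the proof. □
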